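# MODEL SELECTION AND PREDICTION WITH LIMITED REFITTING: NORMAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speed and Yu (1993) studied two frameworks for prediction in normal regression, each with its own lower bound. In one the predictor is fitted once, and in the other it is refitted after every observation. We find the smallest accumulated prediction error, with its exact constant, when at most $N$ fits are allowed, at times which may depend on the data. One formula covers every $N$, and the two known bounds are its end points. It is a lower bound for all predictors at almost every parameter value. It is achieved at every parameter value by selecting a model with BIC and refitting when a likelihood ratio test rejects the fit in use. We also prove an almost sure form of Rissanen's inequality which accounts for refits. Finally, with no model assumed for the mean, we show that a small charge $\lambda$ per refit raises any achievable risk function by a fraction of order at most $\lambda^{1/2}$, and that this order is exact.

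*Key words and phrases:* Accumulated prediction error, prediction lower bound, refitting, model selection, BIC, likelihood ratio, optimal stopping.

## 1. Introduction

This paper asks how well a regression can predict when its fit may be changed only a limited number of times. Suppose that a $k$-dimensional normal model holds with unit error variance, that $n$ observations are in hand, and that $m$ more are to be predicted. Without refitting, Speed and Yu (1993) obtained the lower bound $(m/n)\operatorname{tr}(C_k^{-1}\tilde C_k)$ for the excess prediction error, where $C$ and $\tilde C$ describe the old and new regressors. With refitting at every step, the bound of Rissanen (1986) is $k$ per unit of logarithmic time. Speed and Yu showed that the same selection rules achieve both. Most predictors in use lie between these extremes, since each new fit has to be checked and put into service.

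Section 2 gives the lower bound for every budget of fits, and Section 3 gives a procedure which achieves it. The argument rests on two properties of the likelihood ratio statistic for the fit in use. Its expectation at the next refit is the excess error which that fit incurs. The expectation of a certain concave function of it is, asymptotically, the logarithmic time for which the fit lasts. Section 4 compares the result with refitting by the calendar, and then drops the assumption of a finite-dimensional model. The proofs are in Section 5.

The earlier results on few changes of predictor that we know of concern orders of magnitude. Cesa-Bianchi *et al.* (2013) and Sherman and Koren (2021) study switching in online learning; the latter obtain regret $O(\log^2T)$ with $O(\log T)$ switches for $T$ i.i.d. strongly convex losses. In a Bayesian problem with adjustment costs, Nguyen (2026) shows that an excess error of order $(\log T)^r$, $0<r<1$, takes on the order of $(\log T)^{2-r}$ revisions. Katz (2026) proposes retraining rules which compare the deployed forecast with an updated one. Exact optimality of threshold rules is known in the related problem of transmitting an observed process of known law; see Hajek *et al.* (2008) and Lipsa and Martins (2011), whose rearrangement argument we use.

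## 2. Lower bounds for prediction with limited refitting

Let $y_t=\mu_t+\epsilon_t$, where the errors are independent $\mathcal N(0,1)$. Any other known variance is a matter of scaling. The regressors $x_t\in\mathbf R^K$ are nonrandom. Model $M_k$, $1\le k\le K$, states that $\mu_t=x_t(k)'\beta$ with $\beta\in\mathbf R^k$, where $x_t(k)$ consists of the first $k$ coordinates. A subscript $k$ on a matrix denotes its leading $k\times k$ block. We omit $k$ when the model is understood.

A *fit* is a list $a=(a(t))$ of predictions, one for each unit. A *scheme* holds a fit $a_t$ just before $y_t$ is observed, and predicts $y_t$ by $a_t(t)$. Here $a_t$ is any measurable function of $y_1,\dots,y_{t-1}$ and an independent randomization. The scheme *refits* whenever $a_t\ne a_{t-1}$. A fit need not be linear in the regressors, and it may use all of them, past and future.

Let $\xi\sim\mathcal N(0,I_k)$ and $\chi=|\xi|^2$. Our bounds involve

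$$G(u)=E\log|z+\xi|^2-E\log\chi\quad(|z|^2=u),\qquad g=\exp E\log\chi .$$

The function $G$ is concave and increases from $0$ to $\infty$. We have $G(u)\sim u/k$ as $u\to0$, and $ge^{G(u)}\sim u$ as $u\to\infty$ (Lemma 5.1).

### 2.1 *A budget of fits*

The training regressors are the first $n$ terms of a sequence $x_1,x_2,\dots$. They are followed by $m$ units with regressors $\tilde x_1,\dots,\tilde x_m$, whose responses are predicted and revealed one at a time. Assume that

$$n^{-1}\sum_{t=1}^n x_tx_t'\to C,\qquad m^{-1}\sum_{u=1}^m\tilde x_u\tilde x_u'\to\tilde C, \tag{2.1}$$

with $C$ and $\tilde C$ positive definite. For given $n$ we relabel $\tilde x_u$ as $x_{n+u}$, and put $T=n+m$ and $\ell=\log(T/n)$. The loss and risk are

$$L=\sum_{t=n+1}^T\{a_t(t)-\mu_t\}^2,\qquad R(\beta)=E_\beta L .$$

Thus $R+m$ is the expected accumulated prediction error. A scheme has *budget* $N$ if it never uses more than $N$ fits on these units, counting the first.

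Write $\|X\|_p=(EX^p)^{1/p}$ and $W=\xi'C_k^{-1/2}\tilde C_kC_k^{-1/2}\xi$. Put

$$g_r=\Big(\prod_{i=1}^r\|\chi\|_{1/i}\Big)^{1/r},\qquad \tilde g_N=\Big(\|W\|_{1/N}\prod_{i=1}^{N-1}\|\chi\|_{1/i}\Big)^{1/N},$$

$$\Psi_k=\frac{\tilde g_N}{g}\;N\,G^{-1}\Big(\frac{\ell}{N}\Big). \tag{2.2}$$

**THEOREM 2.1.** *Assume* (2.1). *Let $m=m_n$ satisfy $m/n\to\infty$, and let $N=N_n\ge1$ be arbitrary. For every sequence of schemes with budget $N$, every $k\le K$ and Lebesgue almost every $\beta\in\mathbf R^k$,*

$$\limsup_{n\to\infty}R(\beta)/\Psi_k\ge1. \tag{2.3}$$

The bound has three regimes:

$$\Psi_k\sim\begin{cases}N\tilde g_N\,(m/n)^{1/N},&N/\ell\to0,\\ \rho\,G^{-1}(1/\rho)\,\ell,&N/\ell\to\rho\in(0,\infty),\\ k\ell,&N/\ell\to\infty.\end{cases} \tag{2.4}$$

Since $\tilde g_1=\operatorname{tr}(C_k^{-1}\tilde C_k)$, the case $N=1$ gives the bound of Speed and Yu. Their theorem concerns least squares after selection, at every $\beta$, whereas (2.3) concerns all predictors, at almost every $\beta$. The last line has Rissanen's constant. As $\rho G^{-1}(1/\rho)>k$ for finite $\rho$, that constant requires $N/\ell\to\infty$.

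### 2.2 *An unending sequence of predictions*

Now let there be no training sample and no final time. A single scheme is run on a single sequence of regressors, with

$$T^{-1}\sum_{t=1}^Tx_tx_t'\to C\quad\text{positive definite}. \tag{2.5}$$

Let $L_T$, $R_T$ and $N_T$ be its loss, risk and number of refits up to time $T$.

**THEOREM 2.2.** *Assume* (2.5). *For every scheme and almost every $\beta\in\mathbf R^k$, with probability one,*

$$\liminf_{T\to\infty}\frac{G'(u)L_T+\{G(u)-uG'(u)\}N_T}{\log T}\ge1\qquad\text{for all }u\ge0. \tag{2.6}$$

*For these $\beta$ and every $\rho\in(0,\infty)$,*

$$\limsup_{T\to\infty}\frac{E_\beta N_T}{\log T}\le\rho\quad\text{implies}\quad\liminf_{T\to\infty}\frac{R_T(\beta)}{\log T}\ge\rho\,G^{-1}(1/\rho). \tag{2.7}$$

Taking $u=0$ in (2.6) and applying Fatou's lemma gives Rissanen's inequality.

## 3. Likelihood ratio tests and BIC

Within $M_k$, let $V_t=\sum_{s\le t}x_sx_s'$, and let $\hat\beta_t$ be the least squares estimate from the first $t$ observations. If the fit in use is $x'\hat\beta_s$, the likelihood ratio statistic for testing it at time $t$ is

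$$U_{s,t}=(\hat\beta_t-\hat\beta_s)'V_t(\hat\beta_t-\hat\beta_s).$$

The *test scheme* with budget $N$ starts with $x'\hat\beta_n$. Suppose that $x'\hat\beta_s$ is in use and that $r\ge1$ fits remain. The scheme changes to $x'\hat\beta_t$ at the first $t>s$ with $n\ell^{1/2}\le t<T$ and

$$G(U_{s,t})\ge\frac1r\log\frac Tt+\log\frac{g_r}{g}. \tag{3.1}$$

This rule does not involve $C$ or $\tilde C$. To choose the model we apply BIC to the training sample, minimizing the residual sum of squares plus $k\log n$. Let $M_{k^*}$ be the smallest true model.

**THEOREM 3.1.** *Assume the conditions of Theorem* 2.1 *and $\log m=o(n)$. Run the test scheme in the model selected by* BIC, *with budget $\min(N,\lfloor\omega_n\ell\rfloor)$, where $\omega_n\to\infty$ sufficiently slowly and does not depend on $\beta$. Then for every true parameter,*

$$\limsup_{n\to\infty}R(\beta)/\Psi_{k^*}\le1 .$$

Thus (2.2) is exact for every budget, and ignorance of $k^*$ costs nothing to first order. When there is no final time, a test of fixed level suffices.

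**THEOREM 3.2.** *Assume* (2.5) *and let $M_k$ be true. Start with least squares at the first time $V_t$ is invertible, and refit whenever $U_{s,t}\ge G^{-1}(1/\rho)$. Then for every $\beta\in\mathbf R^k$,*

$$\limsup_{T\to\infty}\frac{E_\beta N_T}{\log T}\le\rho,\qquad\limsup_{T\to\infty}\frac{R_T(\beta)}{\log T}\le\rho\,G^{-1}(1/\rho).$$

*Remark.* These schemes update $\hat\beta_t$ in the background. The budget limits the number of fits put into use, and places no limit on computation.

## 4. Discussion

The obvious alternative to testing is a geometric calendar, with least squares fits at the times $ne^{j\ell/N}$. When $C=\tilde C$ and $N=O(\ell)$, its risk is asymptotically $Nk(e^{\ell/N}-1)$. Three examples with $C=\tilde C$ show how much can be gained by letting the data choose the times.

*Example* 1. Let $k=1$ and $N=2$. The calendar gives $2(m/n)^{1/2}$. The optimum is $(2/\pi)^{1/2}$ times this.

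*Example* 2. Let $N\to\infty$ and $N/\ell\to0$. The optimum replaces the calendar's factor $k$ by $g$. For $k=1$ we have $g\approx0.281$, and for large $k$ we have $g=k-1+O(k^{-1})$. Optimal timing is therefore worth about one parameter.

*Example* 3. Let $N/\ell\to\rho$, with $\rho$ large. The calendar exceeds Rissanen's constant by $k/(2\rho)+O(\rho^{-2})$, while

$$\rho\,G^{-1}(1/\rho)=k+\frac{k}{k+2}\cdot\frac{k}{2\rho}+O(\rho^{-2}).$$

For $k=1$ we recover the factor $1/3$ found by Åström and Bernhardsson (2002) for threshold sampling of Brownian motion.

Suppose now that each refit is charged $\lambda$. Choose $u$ in (2.6) so that $G(u)-uG'(u)=\lambda G'(u)$. By Lemma 5.1, for almost every $\beta$,

$$\liminf_{T\to\infty}\frac{R_T+\lambda EN_T}{\log T}\ge\frac1{G'(u)}=k\Big\{1+\Big(\frac{2\lambda}{k+2}\Big)^{1/2}+O(\lambda)\Big\}. \tag{4.1}$$

Speed and Yu stress that their conclusions depend on the truth being fixed, finite-dimensional and among the models considered. The square root law in (4.1) survives as an upper bound when all three assumptions are dropped.

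**THEOREM 4.1.** *Let $\mu=(\mu_t)$ range over all real sequences, and let $r_T(\mu)$ be the risk of any scheme. For $0<\lambda\le1/25$ there is a single scheme such that, for every $T$ and every $\mu$,*

$$R_T(\mu)+\lambda E_\mu N_T\le r_T(\mu)+5\lambda^{1/2}\{r_T(\mu)+1\}. \tag{4.2}$$

The given scheme may, for instance, apply AIC or BIC afresh at every step to an infinite list of models. Taking it to be least squares in $M_1$, we see from (4.1) that the order $\lambda^{1/2}$ cannot be improved. Theorem 4.1 is an existence result: its scheme is randomized, may use future regressors, and need not have linear fits. We do not know the best constant in (4.2).

## 5. Proofs

We prove Theorems 3.1 and 3.2 first, then Theorems 2.1 and 2.2, and last Theorem 4.1. The letter $c$ denotes constants which may change from line to line, $E(X;D)$ means $E(X1_D)$, and $|b|_V^2=b'Vb$.

**LEMMA 5.1.** *The function $G$ is smooth, strictly increasing and strictly concave, and*

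$$G(u)=\frac uk-\frac{u^2}{2k(k+2)}+O(u^3)\quad(u\to0),\qquad ge^{G(u)}\sim u\quad(u\to\infty).$$

*Also $g\le g_r\le k$, and both $g_r$ and $\tilde g_r$ tend to $g$. Hence* (2.4) *holds, and $\Psi_k\ge c\ell$ for some $c>0$.*

PROOF. The law of $|z+\xi|^2$ is chi-squared on $k+2Y$ degrees of freedom, with $Y$ Poisson of mean $u/2$. So $G(u)=E\psi(k/2+Y)-\psi(k/2)$ and $g=2e^{\psi(k/2)}$, where $\psi$ is the digamma function; cf. Lapidoth and Moser (2003). Differentiation gives

$$G'(u)=E\frac1{k+2Y},\qquad G''(u)=-E\frac1{(k+2Y)(k+2Y+2)} .$$

For large $u$, use $\psi(x)=\log x+O(1/x)$ and $E\log\{(k+2Y)/u\}\to0$. Finally, $\|X\|_p$ decreases to $\exp E\log X$ as $p\downarrow0$. □

When working in $M_k$ we change coordinates so that $\tilde C_k=I$. Then $W$ has the law of $\xi'C_k^{-1}\xi$, and (2.1) gives

$$V_n/n\to C_k,\qquad\sup_{n\le s\le t}t^{-1}\|V_t-V_s-(t-s)I\|\to0. \tag{5.1}$$

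The same holds under (2.5), with $\tilde C=C$. Put $\nu_t=x_t'V_{t-1}^{-1}x_t$. By (5.1), $\sup_{t>n}\nu_t\to0$. Since $\prod_{n<t\le T}(1+\nu_t)=\det V_T/\det V_n$, we also have $\sum_{n<t\le T}\nu_t^2=o(\ell)$.

Let $\mathcal H_t$ be generated by $\hat\beta_s-\hat\beta_n$, $n\le s\le t$, and put $\chi_t=|\hat\beta_t-\beta|^2_{V_t}$.

**LEMMA 5.2.** *Let $M_k$ be true, and let $n\le s\le\tau\le T$ be $\mathcal H$-stopping times.*

(i) *Given $\mathcal H_\tau$, the variable $|\hat\beta_s-\beta|^2_{V_\tau}$ has the law of $|z+\xi|^2$ with $|z|^2=U_{s,\tau}$. In particular, $\chi_\tau$ has the law of $\chi$.*

(ii) *The expected loss of the fit $x'\hat\beta_s$ on $(s,\tau]$ is $EU_{s,\tau}$.*

(iii) *There are standard normal variables $e_t$ such that, for $t>s$ and $\delta>0$,*

$$U_{s,t}\le(1+\delta)(1+\nu_t)U_{s,t-1}+(1+\delta^{-1})\nu_te_t^2 .$$

PROOF. For fixed $s\le t$ we have $\operatorname{cov}(\hat\beta_t,\hat\beta_s)=V_t^{-1}$. Hence $\hat\beta_t-\beta\sim\mathcal N(0,V_t^{-1})$ is independent of $\mathcal H_t$. Applying this on each event $\{\tau=t\}$ gives (i). The loss in (ii) equals $|\hat\beta_s-\beta|_{V_\tau}^2-\chi_s$, so (ii) follows. For (iii), use $V_t\le(1+\nu_t)V_{t-1}$ and $|\hat\beta_t-\hat\beta_{t-1}|^2_{V_t}=\nu_te_t^2$, where $e_t$ is the standardized recursive residual. □

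PROOF OF THEOREM 3.1. First let the scheme be run in a true model $M_k$, with $N\le\omega\ell$ for fixed $\omega$. Put $t_*=\lceil n\ell^{1/2}\rceil$. By (5.1) there are $h=h_n\to0$ with $V_n\ge e^{-h}nC_k$ and $e^{-h}tI\le V_t\le e^htI$ for $t\ge t_*$.

Let $\tau_0=n$, let $\tau_1,\dots,\tau_{N-1}$ be the refit times, set equal to $T$ if unused, and let $\tau_N=T$. Write

$$U_j=U_{\tau_{j-1},\tau_j},\quad H=ge^G,\quad\gamma_r(t)=g_r(T/t)^{1/r},\quad\Gamma=\tilde g_N(T/n)^{1/N}.$$

Then (3.1) reads $H(U_{s,t})\ge\gamma_r(t)$. Let $F=H^{-1}$, extended by zero on $[0,g]$. It is continuous and nondecreasing, and $F(y)\sim y$ at infinity.

*The thresholds.* Fix $1\le j<N$, and put $s=\tau_{j-1}$, $\tau=\tau_j$, $r=N-j$ and $p=1/(r+1)$. We have $s|\hat\beta_s-\beta|^2\le e^hX_j$, where $X_j=\chi_s$ for $j>1$ and $X_1$ has the law of $W$. Lemma 5.2(i) and Jensen's inequality give

$$H(U_j)^p\le E\big(|\hat\beta_s-\beta|_{V_\tau}^{2p}\mid\mathcal H_\tau\big)\le(e^{2h}\tau/s)^p\,E(X_j^p\mid\mathcal H_\tau).$$

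On $\{\tau<T\}$ the test has rejected, and so

$$\gamma_r(\tau)\le\{\gamma_r(\tau)^rH(U_j)\}^p\le(e^{2h}g_r^rT/s)^p\,E(X_j^p\mid\mathcal H_\tau).$$

Put $\zeta_j=E(X_j^p\mid\mathcal H_\tau)/EX_j^p$. The right side is $e^{2hp}\gamma_{r+1}(s)\zeta_j$ for $j>1$, and $e^{2hp}\Gamma\zeta_1$ for $j=1$. Iterating,

$$\gamma_r(\tau_j)\le\Gamma\,(N/r)^{2h}\,\Pi_j\quad\text{on }\{\tau_j<T\},\qquad\Pi_j=\zeta_1\cdots\zeta_j. \tag{5.2}$$

Given $\mathcal H_s$, the variable $\zeta_j$ has mean one and second moment at most $EX_j^{2p}/(EX_j^p)^2$. This is at most $1+cp^2$, because $\log EX_j^p$ is smooth for $0\le p\le2$ and vanishes at zero. Thus $E\Pi_j=1$ and $\operatorname{Var}\Pi_j\le c/r$. Let $\Gamma_j$ be $1+1/n$ times the bound in (5.2).

*The loss.* Consider a nonempty block $(\tau_{j-1},\tau_j]$ with $j<N$.

- If $\tau_j=t_*$, then $j=1$, and $EU_{n,t_*}=O(\ell^{1/2})$.
- If $t_*<\tau_j<T$, then $U_{\tau_{j-1},\tau_j-1}$ is zero or did not cause rejection. It is therefore at most $F(\Gamma_j)$.
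- If $\tau_j=T$, that statistic is at most $F(2k)$. There is at most one such block.

By Cauchy–Schwarz, the sum of $\nu_te_t^2$ over at most $N$ distinct random times has mean at most $(3N\sum\nu_t^2)^{1/2}=o(\ell)$. So for fixed $\delta>0$ and large $n$, Lemma 5.2(iii) gives

$$\sum_{j<N}U_j\le(1+2\delta)\sum_{j<N}F(\Gamma_j)+Z,\qquad Z\ge0,\quad EZ=o(\ell). \tag{5.3}$$

For $N>1$, the loss on the last block is at most $e^{2h}(T/s)\chi_s1_{\{s<T\}}\le e^{2h}\Gamma_{N-1}\chi_s/k$, where $s=\tau_{N-1}$. For $N=1$ it is at most $e^{2h}(T/n)$ times a variable with the law of $W$. In both cases its mean is at most $(1+o(1))N^{2h}\Gamma$, and its $L^2$ norm is $O(N^{2h}\Gamma)$.

Passing to subsequences, suppose that $N/\ell\to\rho\le\omega$. Note that

$$N^{-1}\Big\{\sum_{r<N}(N/r)^{2h}+N^{2h}\Big\}\to1 .$$

If $\rho=0$, then $\Gamma\to\infty$. Lemma 5.2(ii), (5.3) and $F(y)\le(1+\delta)y+c_\delta$ give $R\le(1+o(1))N\Gamma$, since $\delta$ is arbitrary.

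If $\rho>0$, choose $j$ uniformly from $1,\dots,N-1$. Then $\Gamma_j\to ge^{1/\rho}$ in mean. As $F$ is continuous with linear growth, $\limsup R/N\le F(ge^{1/\rho})=G^{-1}(1/\rho)$.

By (2.4), we have shown that $R\le(1+o(1))\Psi_k$, uniformly in $N\le\omega\ell$. The law of the loss does not depend on $\beta\in\mathbf R^k$.

*Selection.* Let $L^{(k)}$ be the loss of the scheme run in $M_k$, and let $\hat k$ be the BIC choice. The term $E(L^{(k^*)};\hat k=k^*)$ has just been bounded.

Let $k>k^*$. The loss on block $j$ is at most $2U_j+2\chi_{\tau_j}$. By (5.3), $L^{(k)}$ is therefore at most $2Z$ plus a variable of $L^2$ norm $O(N\Gamma)=O(\Psi_{k^*})$. Also $\operatorname{pr}(\hat k=k)$ is at most the probability that a chi-squared variable on $k-k^*$ degrees of freedom exceeds $\log n$. Hence $E(L^{(k)};\hat k=k)=o(\Psi_{k^*})$, uniformly in $\beta$ and in $N\le\omega\ell$.

Let $k<k^*$. For any budget, $L^{(k)}\le cT(1+\max_{n\le t\le T}|\hat\beta_t|^2)$. The means $E\hat\beta_t$ are bounded and $\hat\beta_t-E\hat\beta_t$ is a reverse martingale, so Doob's inequality gives $\|L^{(k)}\|_2=O(T)$. The difference of the residual sums of squares of $M_k$ and $M_{k^*}$ is chi-squared with noncentrality of order $n$. Thus $\operatorname{pr}(\hat k=k)=O(e^{-bn})$ for some $b>0$. As $\log T=o(n)$, this term tends to zero.

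The bounds for $k\ge k^*$ hold for each fixed $\omega$, and hence for some $\omega_n\to\infty$ independent of $\beta$. For all budgets of at least $\lfloor\omega_n\ell\rfloor$ we have $\Psi_{k^*}\sim k^*\ell$, so cutting the budget loses nothing. □

PROOF OF THEOREM 3.2. Put $u=G^{-1}(1/\rho)$, and choose $h(s)\downarrow0$ so that $e^{-h(s)}tI\le V_t\le e^{h(s)}tI$ for $t\ge s$. For a block $(s,\tau]$, truncated at $T$,

$$\log|\hat\beta_s-\beta|^2_{V_\tau}-\log\chi_s\le\log(\tau/s)+2h(s).$$

Given $\mathcal H_s$, the left side has the same mean as $G(U_{s,\tau})$, by Lemma 5.2(i). This last variable is nonnegative, and is at least $1/\rho$ at a refit. Summing over the nonempty blocks gives $EN_T/\rho\le\log T+\delta EN_T+c_\delta$ for every $\delta>0$. This proves the first assertion.

On every block $U_{s,\tau-1}<u$, and $\sum_{t\le T}\nu_t^2=o(\log T)$. Lemma 5.2(ii), (iii) and Cauchy–Schwarz, as in (5.3), now give $R_T\le(1+2\delta)u\,EN_T+o(\log T)$. □

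We turn to the lower bounds. Give $\beta$ the prior $\mathcal N(0,I)$, and let $\mathcal F_t$ be generated by $y_1,\dots,y_t$ and the randomization. The posterior is normal with precision $I+V_t$. Fix $0<h\le1/3$, and then an integer $M$ such that, for large $n$,

$$I+V_n\le e^hnC_k,\qquad I+V_t\le e^htI\quad(t\ge Mn). \tag{5.4}$$

We shall use the following fact repeatedly. If $b$ is the coefficient vector obtained by regressing the predictions for $s<t\le s'$ on $x_t$, then their loss is at least $|b-\beta|^2_{V_{s'}-V_s}$.

For a scheme with budget $N$, define $\tau_0,\dots,\tau_N$ as before, so that one fit is used on each $(\tau_j,\tau_{j+1}]$. Let $L^j$ be its loss there. Put $s_0=n$, $s_j=\max(\tau_j,Mn)$ for $j\ge1$, and $q_j=s_{j+1}/s_j$. Let $w_0$ be the quantile function of $W$, and let $w_j$, $j\ge1$, be that of $\chi$.

**LEMMA 5.3.** *Condition on $\mathcal F_{s_j}$. Let $D$ be any event, with conditional probability $\pi$. Let $q(v)$, $0<v<\pi$, be the decreasing rearrangement of $q_j$ on $D$. For large $n$,*

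$$e^{3h}E(L^j;D)\ge\int_0^\pi w_j(v)q(v)\,dv-c,$$

*where $c$ depends only on $M$ and $C_k$.*

PROOF. Put $s=s_j$ and $t_i=\lfloor se^{ih}\rfloor$. The fit is known at time $s$, and is used throughout $(t_{i-1},t_i]$ if $t_i\le s(q_j-M)$. By (5.1), its loss there is then at least $e^{-h}(t_i-t_{i-1})|b_i-\beta|^2$, with $b_i$ known at time $s$.

By Anderson's (1955) inequality, a centred normal law gives no more mass to a ball than to the centred ball of the same radius. With (5.4), this shows that $s|b_i-\beta|^2$ is stochastically larger than a variable with quantile function $e^{-h}w_j$. Its integral over any event of probability $\pi'$ is thus at least $e^{-h}\int_0^{\pi'}w_j$.

Apply this to $D\cap\{t_i\le s(q_j-M)\}$ and sum over $i$. The intervals with $t_i\le s(q-M)$ have total length at least $e^{-h}s(q-M-3)$. Hence $e^{3h}E(L^j;D)\ge\int_0^\pi w_j(v)\{q(v)-M-3\}\,dv$. □

This lemma is sharp when fits last a long time. For more frequent refitting we need the next one, which follows the argument of Hajek *et al.* (2008) and Lipsa and Martins (2011).

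**LEMMA 5.4.** *Let $S_0=0,S_1,\dots$ be an adapted sequence in $\mathbf R^k$ whose increments are centred nondegenerate spherical normal vectors, independent of the past. Let $\tau\ge1$ be a bounded stopping time, and let $c_i$ be constant vectors. There is a stopping time $\tau^*$ with the law of $\tau$ such that*

$$E(|S_i|^2;\tau^*>i)\le E(|S_i-c_i|^2;\tau>i)\qquad\text{for all }i.$$

PROOF. Write $f\prec f'$ if $f'$ is radially nonincreasing, $\int f=\int f'$, and $\int_Df\le\int_{D^*}f'$ for all $D$ of finite volume. Here $D^*$ is the centred ball of the same volume.

Convolution with a centred spherical normal density $\varphi$ preserves this relation. Indeed, Riesz's inequality (Lieb and Loss (2001), Theorem 3.7) gives $\int_Df*\varphi\le\int f^*\,(1_{D^*}*\varphi)$, where $f^*$ is the symmetric decreasing rearrangement. Since $1_{D^*}*\varphi$ is a mixture of indicators of centred balls, the right side is at most $\int_{D^*}f'*\varphi$.

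Let $\tau^*$ be the first $i\ge1$ with $S_i\notin B_i$. The centred balls $B_i$, of radii in $[0,\infty]$, are chosen successively to make $\operatorname{pr}(\tau^*>i)=\operatorname{pr}(\tau>i)$. Let $f_i$ and $f_i'$ be the densities of $S_i$ on these two events. Let $\bar f_i$ and $\bar f_i'$ be its densities on $\{\tau\ge i\}$ and $\{\tau^*\ge i\}$.

We have $\bar f_1=\bar f_1'$. If $\bar f_i\prec\bar f_i'$, then

$$\int_{D^*}f_i'=\min\Big(\int_{D^*}\bar f_i',\ \int f_i\Big)\ge\int_Df_i .$$

So $f_i\prec f_i'$, and convolution gives $\bar f_{i+1}\prec\bar f'_{i+1}$. Finally, let $D$ range over the balls about $c_i$ and integrate the resulting tail inequalities. □

Now divide time into *cells* $(t_{i-1},t_i]$, where $t_i=\lfloor Mne^{ih}\rfloor$, and put $P_i=Mne^{(i+1)h}$. For large $n$, (5.1) and (5.4) give $I+V_{t_0}\le P_0I$ and

$$e^{-3h}(e^h-1)P_iI\le V_{t_i}-V_{t_{i-1}}\le(P_i-P_{i-1})I .$$

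We may therefore add independent normal observations of $\beta$ at each time $t_i$ so that the posterior becomes exactly $\mathcal N(\bar\beta_i,P_i^{-1}I)$. Let $\mathcal G_i\supset\mathcal F_{t_i}$ be the enlarged filtration. The increments of $\bar\beta_i$ are spherical normal and independent of the past.

Let $b_i$ be the regression coefficient of the scheme's predictions in cell $i$. Let $d_i$ indicate that $a_t\ne a_{t-1}$ for some $t$ in that cell. Both are $\mathcal G_i$-measurable. Put $z_i=P_i^{1/2}(\bar\beta_i-b_i)$ and $\xi_i=P_i^{1/2}(\beta-\bar\beta_i)$.

Fix $u\ge0$, and write $\kappa=G(u)-uG'(u)\ge0$ and $\theta=(e^h-1)G'(u)$. Choose $\Lambda$ so that $E(\Lambda-|\xi|)_+^2\ge k+2\kappa/\theta$. Call cell $i$ *wild* if $|z_i|>\Lambda$, and put

$$\phi_i=(\Lambda-|\xi_i|)_+^2\ \text{ in a wild cell},\qquad\phi_i=|z_i+\xi_i|^2\ \text{ otherwise}.$$

The $\phi_i$ are bounded in $L^2$. The variables $\bar\phi_i=E(\phi_i\mid\mathcal G_i)$ are uniformly bounded and at least $k$. Since $\phi_i\le P_i|b_i-\beta|^2$,

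$$(e^h-1)\phi_i\le e^{3h}\times(\text{loss in cell }i). \tag{5.5}$$

**LEMMA 5.5.** *For $0\le i_1<i_2$,*

$$E\Big\{\sum_{i_1<i\le i_2}(\theta\bar\phi_i+\kappa d_i)\ \Big|\ \mathcal G_{i_1}\Big\}\ge h(i_2-i_1)-\kappa .$$

PROOF. Let $\sigma<\tau$ be bounded stopping times, and let the vectors $c_i$ be $\mathcal G_\sigma$-measurable. Condition on $\mathcal G_\sigma$, and put $Q_i=P_i|\bar\beta_i-\bar\beta_\sigma|^2$. Then

$$E(Q_{i+1}-Q_i\mid\mathcal G_i)=(e^h-1)(k+Q_i).$$

Also $G(Q_i)-\log P_i=E(\log|\beta-\bar\beta_\sigma|^2\mid\mathcal G_i)-\log g$ is a martingale. Take $\tau^*$ from Lemma 5.4, applied to the walk $\bar\beta_i-\bar\beta_\sigma$. Optional stopping and the tangent inequality $G(Q)\le\kappa+G'(u)Q$ give

$$\begin{aligned}hE(\tau-\sigma)=EG(Q_{\tau^*})&\le\kappa+\theta E\sum_{\sigma\le i<\tau^*}(k+Q_i)\\&\le\kappa+\theta E\sum_{\sigma\le i<\tau}\big(k+P_i|\bar\beta_i-c_i|^2\big).\end{aligned} \tag{5.6}$$

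Split the cells $i_1+1,\dots,i_2$ into runs. Start a run at the first cell, at each cell with $d_i=1$, at each wild cell, and after each wild cell. The starting points are stopping times.

A wild cell is a run by itself, and there we take $c_\sigma=\bar\beta_\sigma$. In any other run, each $b_i$ with $i>\sigma$ is computed from the fit $a_{t_\sigma}$. We may therefore choose $\mathcal G_\sigma$-measurable $c_i$ equal to $b_i$ throughout the run.

Now sum (5.6) over the runs. Their number is at most $1+\sum d_i$ plus twice the number of wild cells. The result follows because $\theta\bar\phi_i\ge\theta k+2\kappa$ in a wild cell, and $\bar\phi_i=k+|z_i|^2$ in any other. □

PROOF OF THEOREM 2.1. Let $B\subset\mathbf R^k$ be a Borel set and put $A=\{\beta\in B\}$. We shall prove that

$$\liminf_{n\to\infty}E(L;A)/\Psi_k\ge\operatorname{pr}(A). \tag{5.7}$$

This is enough. If (2.3) failed on a set of positive measure, there would be $\delta>0$, $n_0$ and a set $B$ of positive measure on which $R\le(1-\delta)\Psi_k$ for all $n\ge n_0$.

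Put $\alpha_t=\operatorname{pr}(A\mid\mathcal F_t)$. The infinite training sequence determines $\beta$. By martingale convergence, for all stopping times $s\ge n$,

$$E(\alpha_s-1_A)^2\le E(\alpha_n-1_A)^2\to0. \tag{5.8}$$

Passing to subsequences, we need consider only three cases.

(a) *$N$ is constant.* Put $v_r(s)=rg_r(T/s)^{1/r}$, with $\tilde g_N$ in place of $g_r$ when $r=N$. Fix $0<\delta<1$. We claim that there are $\eta_r\in(0,1)$ and constants $c_r$ such that, with $j=N-r$,

$$e^{3h}E\Big(1_A\sum_{i\ge j}L^i\ \Big|\ \mathcal F_{s_j}\Big)\ge(1-\delta)^rv_r(s_j)-c_r\quad\text{on }\{\alpha_{s_j}\ge1-\eta_r\}. \tag{5.9}$$

For $r=1$ this follows from Lemma 5.3, since $q_j=T/s_j$.

For $r>1$, take $D=A\cap\{\alpha_{s_{j+1}}\ge1-\eta_{r-1}\}$. By Markov's inequality its conditional probability $\pi$ is at least $1-\eta_r-\eta_r/\eta_{r-1}$. By the induction hypothesis and Lemma 5.3, the left side of (5.9) is at least

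$$(1-\delta)^{r-1}\int_0^\pi\big\{w_j(v)q(v)+v_{r-1}(s_jq(v))\big\}\,dv-c_r .$$

The arithmetic–geometric mean inequality bounds the integrand below by $r\{w_j(v)g_{r-1}^{r-1}T/s_j\}^{1/r}$. The integral of this over $(0,1)$ is $v_r(s_j)$. A small enough $\eta_r$ therefore gives (5.9).

Take $r=N$. By (5.8), $\operatorname{pr}(\alpha_n\ge1-\eta_N)\to\operatorname{pr}(A)$, and $v_N(n)\sim\Psi_k\to\infty$. Letting $\delta,h\to0$ gives (5.7).

(b) *$N\to\infty$ and $Q=e^{\ell/N}\to\infty$.* For positive $w$ and $q$,

$$\frac{wq}{gQ}-\log\frac qQ\ge1+\log\frac wg .$$

Apply Lemma 5.3 with $D=A$, and sum over $j$ using $\sum_j\log(q_j/Q)=0$. We obtain

$$\frac{e^{3h}E(L;A)}{gQ}\ge\sum_{j=0}^{N-1}E\Phi_j(\alpha_{s_j})-\frac{cN}{Q},\qquad\Phi_j(\pi)=\int_0^\pi\Big(1+\log\frac{w_j(v)}g\Big)dv .$$

The function $\Phi_0$ is bounded. For $j\ge1$ the $\Phi_j$ are one continuous function, with $\Phi_j(0)=0$ and $\Phi_j(1)=1$. By (5.8) the right side is $N\{\operatorname{pr}(A)+o(1)\}$. Since $\Psi_k\sim NgQ$, we get (5.7).

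(c) *$N/\ell\to\rho\in(0,\infty]$.* There are $J\sim\ell/h$ complete cells up to time $T$. Apply Lemma 5.5 to them, multiply by $\alpha_n$, and take expectations. By (5.8), replacing $\alpha_n$ by $1_A$ changes $E(\alpha_n\sum\phi_i)$ by $o(J)$. Since $\sum d_i\le N$, (5.5) gives

$$e^{3h}G'(u)E(L;A)\ge\operatorname{pr}(A)(\ell-\kappa N)-o(\ell).$$

If $\rho<\infty$, take $u=G^{-1}(1/\rho)$, so that $\ell-\kappa N\sim\rho uG'(u)\ell$. If $\rho=\infty$, take $u=0$, so that $\kappa=0$ and $G'(u)=1/k$. In each case (5.7) follows from (2.4) as $h\to0$. □

PROOF OF THEOREM 2.2. Fix $h$, $u$ and one sufficiently large $n$, and use the whole infinite sequence of cells. Group them into consecutive sets of $p$ cells. Lemma 5.5 and the strong law for bounded martingale differences give, almost surely,

$$\liminf_{J\to\infty}J^{-1}\sum_{i\le J}(\theta\bar\phi_i+\kappa d_i)\ge h-\kappa/p .$$

Let $p\to\infty$, so that the bound becomes $h$.

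We next replace $\bar\phi_i$ by $\phi_i$. Put $\Delta_i=\phi_i-\bar\phi_i$. For $j>i$,

$$\xi_i=P_i^{1/2}(\bar\beta_j-\bar\beta_i)+e^{-(j-i)h/2}\xi_j .$$

As a function of $\xi_i$, the variable $\phi_i$ has local Lipschitz constant at most $2(\Lambda+|\xi_i|)$. Thus $\Delta_i$ is within $ce^{-(j-i)h/2}$ in $L^2$ of a $\mathcal G_j$-measurable variable, which is orthogonal to $\Delta_j$. Hence $E(\sum_{i\le J}\Delta_i)^2=O(J)$. Also

$$E\Big(\sum_{j^2<i\le(j+1)^2}|\Delta_i|\Big)^2=O(j^2).$$

Chebyshev's inequality and the Borel–Cantelli lemma along $J=j^2$ now give $J^{-1}\sum_{i\le J}\Delta_i\to0$ almost surely.

By (5.5) and $\log t_J\sim hJ$, the lower limit in (2.6) is almost surely at least $e^{-3h}$. Take a sequence $h\to0$ and all rational $u\ge0$. Other values of $u$ follow because both coefficients are continuous and positive for $u>0$. Fubini's theorem gives the assertion for almost every $\beta$. Fatou's lemma with $u=G^{-1}(1/\rho)$ gives (2.7). □

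For the last theorem, let $\angle(p,p')=\arccos\sum_i(p_ip_i')^{1/2}$, which is a metric on probability vectors. Define $\vartheta\in(0,\pi/4)$ by $\sin^2\vartheta=\lambda^{1/2}/2$. For $\lambda\le1/25$ we have $\tan^22\vartheta\le3\lambda^{1/2}$.

**LEMMA 5.6.** *For a function $X$ on a finite set there is a number $b(p,X)$, measurable in $p$, such that*

$$E_{p'}\{b(p,X)-X\}^2\le(1+3\lambda^{1/2})\operatorname{Var}_{p'}X\qquad\text{whenever }\angle(p,p')\le\vartheta .$$

PROOF. Let $p'$ and $p''$ be at angle $\alpha<\pi/2$, with means $e',e''$ and standard deviations $\sigma',\sigma''$ for $X$. Then

$$(e''-e')\cos\alpha=\langle(X-e')\sqrt{p'},\sqrt{p''}\rangle-\langle(X-e'')\sqrt{p''},\sqrt{p'}\rangle .$$

The vector $(X-e')\sqrt{p'}$ has norm $\sigma'$ and is orthogonal to $\sqrt{p'}$, and similarly for $p''$. So $|e''-e'|\le(\sigma'+\sigma'')\tan\alpha$, an inequality due to Nishiyama (2020).

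It follows that the intervals $e'\pm\sigma'\tan2\vartheta$, for $\angle(p,p')\le\vartheta$, meet in pairs. Their largest left end point lies in all of them, and is upper semicontinuous in $p$. Take it as $b(p,X)$. □

PROOF OF THEOREM 4.1. We first prove that (4.2) can be met on average over finitely many pairs $(T_i,\mu^i)$, with given positive weights $\pi_i$ summing to one.

For $t\le\max T_i$, let $J_t=\{i:T_i\ge t\}$. Starting from $w_1=\pi$, put $Z_t=w_t(J_t)$ and $p_t=w_t1_{J_t}/Z_t$. Let $f_t(y)=\sum_ip_t(i)\varphi(y-\mu_t^i)$, where $\varphi$ is the standard normal density. Define

$$w_{t+1}(i)=w_t(i)\,\frac{\varphi(y_t-\mu^i_t)}{f_t(y_t)}\quad(i\in J_t),\qquad w_{t+1}(i)=w_t(i)\quad(i\notin J_t).$$

Freezing the inactive weights is a device of Freund *et al.* (1997).

Let $\bar E$ refer to the law under which $y_t$ has conditional density $f_t$. Then $w_t$ is a martingale of probability vectors. For $i\in J_t$, the ratio $w_t(i)/\pi_i$ is the likelihood ratio of $\mu^i$ to this law on $y_1,\dots,y_{t-1}$. The average risk of any scheme is therefore

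$$\bar E\sum_tZ_t\sum_ip_t(i)\{a_t(t)-\mu_t^i\}^2 .$$

In particular, $\sum_i\pi_ir_{T_i}(\mu^i)\ge B$, where $B=\bar E\sum_tZ_tv_t$ and $v_t$ is the variance of $\mu_t^i$ under $p_t$.

Consider the scheme whose fit, when set for time $s$, is the list $t\mapsto b(p_s,\mu_t^{\cdot})$. It is reset at the first $t$ with $\angle(p_s,p_t)>\vartheta$. By Lemma 5.6 its average risk is at most $(1+3\lambda^{1/2})B$. Its average number of refits is at most $\bar E\sum Z_t$, summed over the reset times $t>1$.

Let $s<t$ be successive setting times, and let KL denote Kullback–Leibler divergence. Since $w_t(J_s)=Z_s$,

$$Z_t^{1/2}\sin\vartheta\le\big|\sqrt{w_t}1_{J_t}-\sqrt{w_s}1_{J_s}\big|\le(Z_s-Z_t)^{1/2}+\big|\sqrt{w_t}-\sqrt{w_s}\big| .$$

Therefore $Z_t\sin^2\vartheta\le2(Z_s-Z_t)+2\,\mathrm{KL}(w_t,w_s)$. The differences $Z_s-Z_t$ sum to at most one.

By optional stopping, $\bar E\,\mathrm{KL}(w_t,w_s)$ is the expected fall in the entropy of $w$ from $s$ to $t$. In one step the conditional expected fall is

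$$Z_t\sum_ip_t(i)\,\mathrm{KL}\big(\mathcal N(\mu_t^i,1),f_t\big)\le Z_tv_t/2 .$$

The inequality holds because the mixture $f_t$ minimizes the sum, and so may be replaced by the unit normal density with the same mean. The average number of refits is thus at most $(B+2)/\sin^2\vartheta$. The average of the left side of (4.2) is at most

$$(1+3\lambda^{1/2})B+2\lambda^{1/2}(B+2)\le B+5\lambda^{1/2}(B+1),$$

as required.

To remove the averaging we use a compactness argument of the kind in Le Cam (1955). Allow fits to lie in the compact space $[-\infty,\infty]^{\mathbf N}$. Identify a scheme with the law of $(a_t,y_t)_{t\ge1}$ when $\mu=0$. These are exactly the laws under which each $y_t$ is standard normal and independent of $a_1,\dots,a_t,y_1,\dots,y_{t-1}$. Indeed, any such law is realized by drawing each $a_t$ from its conditional distribution given the past. They form a convex, weakly compact set.

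The left side of (4.2) is the integral, under this law, of

$$(L_T+\lambda N_T)\exp\sum_{t\le T}(\mu_ty_t-\mu_t^2/2).$$

This function is nonnegative and lower semicontinuous, because the sets $\{a_t\ne a_{t-1}\}$ are open. Its integral is thus affine and lower semicontinuous in the law.

Take $\delta>0$ and finitely many pairs $(T,\mu)$ with $r_T(\mu)<\infty$. Some scheme satisfies (4.2) for all of them to within $\delta$. Otherwise a hyperplane separating the convex set of finite cost vectors from the target orthant would supply weights contradicting the first part of the proof. By the finite intersection property, one scheme satisfies (4.2) for all pairs. Finally, replace any infinite entry of a fit by zero, which increases neither the loss nor the number of refits. □
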